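# Linking Startup Costs Across Scenarios in Stochastic Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matching formulation for startup costs when it is copied into every scenario of a scenario tree. Each copy is tight, but the copies can pair shutdowns with startups using knowledge of the future. We determine how much of the resulting gap $k$ additional nonanticipativity equations per period can close. The setting is one generator with minimum up and down times and $S$ positive, increasing startup costs with cold-to-hot ratio $\kappa$.

With no additional equation, the convex envelope of the expected startup cost is underestimated by a worst-case factor of $\Theta(\sqrt\kappa)$. With the best $k\ge1$ equations the factor is $1+\Theta((\ln\kappa)/k)$, and for fixed $k$ it is asymptotic to $(\ln\kappa)/k$ as $\kappa\to\infty$. The upper bounds use explicit linear equations. The lower bounds hold for arbitrary functions of the generator's history chosen independently of the tree. Finally, $S-2$ equations always close the gap. Fewer do not suffice if every category but the coldest lasts at least $S$ periods and the horizon is long enough.

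## 1 Nomenclature

### 1.1 Indices and Sets

| Symbol | Meaning |
|---|---|
| $a,t\in\mathcal T$ | Periods $1,\dots,T$. |
| $s$ | Startup categories $1,\dots,S$, from hot to cold, with $S\ge2$. |
| $\omega\in\Omega$ | Scenarios, finitely many. |

### 1.2 Parameters

| Symbol | Meaning |
|---|---|
| $c^s$ | Cost of a startup in category $s$, with $0<c^1<\dots<c^S$. |
| $\kappa$ | The ratio $c^S/c^1$. |
| $UT,\ DT$ | Minimum up and down times, each at least 1. |
| $[\underline T^s,\overline T^s)$ | Offline times in category $s$, with $\underline T^1=DT$, $\overline T^s=\underline T^{s+1}$, $\overline T^S=\infty$. |
| $TC$ | Offline time at which the generator is cold, $TC=\underline T^S$. |
| $p_\omega$ | Probability of scenario $\omega$, positive. |

### 1.3 Variables

| Symbol | Meaning |
|---|---|
| $u(t),v(t),w(t)$ | Online, startup and shutdown status. |
| $x(a,t)$ | Shutdown in period $a$ matched to a startup in period $t$. |
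| $\delta^s(t)$ | Startup in category $s$ in period $t$. |
| $c^{SU}(t)$ | Startup cost in period $t$. |

A subscript $\omega$ denotes the copy of a variable in scenario $\omega$.

## 2 Introduction

The stochastic unit commitment problem (UC) schedules thermal generators against a tree of demand scenarios [17]. Decomposition methods give each scenario its own copy of the model and link the copies by nonanticipativity equations. Here, we determine how many such equations time-dependent startup costs require, and how much is lost with fewer.

For a single scenario, tight formulations are well understood. [16] describes the convex hull for minimum up and down times. Startup category indicators are used in [13], and convex hulls with offline-time-dependent startups are studied in [2, 15]. Knueven, Ostrowski and Watson [12] match shutdowns to startups, and prove that for non-decreasing costs this is as tight as a perfect formulation. They suggest using their formulation inside progressive hedging.

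On a scenario tree, [11] gives the convex hull for minimum up and down times, and [14] derives integral single-generator formulations from dynamic programming. Bounds from dualizing nonanticipativity are studied in [3, 7, 9], and [6] restricts the multipliers to decision rules. Closest to our work, [5] shows that dualizing additional, redundant linking equations closes the duality gap of tree-structured binary programs, possibly with exponentially many multipliers. It also bounds the gap along a hierarchy of monomial equations for packing and covering problems. [18] recovers strong duality with nonlinear penalties. We are not aware of matching bounds for startup costs when the linking functions are arbitrary but limited in number.

The matching variables show why the question arises. Suppose hot, warm and cold starts cost 1, 2 and 4. One unit is hot, an identical unit is about to go cold, and one of them must start now. With probability $1/3$ the other is needed in the next period, and otherwise it is never needed. Either choice has expected cost $7/3$. A relaxation can instead start each unit with weight $1/2$ in both scenarios, and then let each scenario decide which earlier shutdown the startup came from. More simply, a single generator that is half hot and half warm can do the same. The status variables agree across scenarios, yet the relaxation pays only $5/7$ of the true cost.

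In this paper we quantify this effect for positive, increasing startup costs. Linking the cost variable $c^{SU}(t)$ alone lowers the worst-case factor from order $\sqrt\kappa$ to $1+\ln\kappa$. Splitting that variable into $k$ bands lowers it to $1+(\ln\kappa)/k$. No $k$ functions of the generator's history, fixed before the tree is known, improve the excess over 1 by more than a constant factor in the worst case. We also find the number of equations needed for exactness when the categories and the horizon are long enough.

Section 3 gives the base model, and Section 4 the formulations. Section 5 states our results and proves the upper bounds. Section 6 constructs the worst-case instances. Sections 7 and 8 discuss and summarize the results.

## 3 Stochastic Commitment Formulation

We consider one generator, which is online before period 1 and free to shut down in period 1. For all $t\in\mathcal T$ its status variables satisfy

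$$u(t)-u(t-1)=v(t)-w(t),\tag{1a}$$

$$\sum_{i=t-UT+1}^{t}v(i)\le u(t),\tag{1b}$$

$$\sum_{i\le t}v(i)\le\sum_{i\le t-DT}w(i),\tag{1c}$$

$$v(t),\,w(t)\ge0,\tag{1d}$$

where $u(0)=1$ and $v(i)=w(i)=0$ for $i\le0$. Given (1a), inequality (1c) is the usual minimum down time inequality [16]. A *schedule* is a binary solution of (1). Its cost is the sum of its startup costs.

A *scenario tree* specifies equivalence relations $\sim_t$ on $\Omega$, where $\omega\sim_t\omega'$ implies $\omega\sim_{t-1}\omega'$. A quantity $z_\omega(t)$ is *nonanticipative* if $z_\omega(t)=z_{\omega'}(t)$ whenever $\omega\sim_t\omega'$. A *commitment* is a nonanticipative family $\xi=(u_\omega,v_\omega,w_\omega)_{\omega\in\Omega}$ of solutions of (1). A *policy* is a binary commitment, and $C(\xi)$ denotes its expected cost.

Our benchmark is the convex envelope

$$F(\xi)=\min\Big\{\sum_i\lambda_iC(\xi^i):\ \xi=\sum_i\lambda_i\xi^i\text{ is a convex combination of policies}\Big\}.$$

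This is what a perfect formulation on the whole tree charges for $\xi$. It is finite by Lemma 2 below.

## 4 Startup Cost Formulations

### 4.1 Formulation from the Literature

#### 4.1.1 Scenario-wise Matching (Free)

The formulation of [12] has variables $x(a,t)\ge0$ for $DT\le t-a<TC$, and reads

$$\sum_a x(a,t)\le v(t),\qquad \sum_t x(a,t)\le w(a),\tag{2a}$$

$$\delta^s(t)=\sum_{a:\ \underline T^s\le t-a<\overline T^s}x(a,t)\quad(s<S),\qquad \delta^S(t)=v(t)-\sum_{s<S}\delta^s(t),\tag{2b}$$

$$c^{SU}(t)=\sum_s c^s\delta^s(t).\tag{2c}$$

Free imposes (2) separately in every scenario. We write $M_0(\xi)$ for the least value of $\sum_\omega p_\omega\sum_t c^{SU}_\omega(t)$ at a given commitment $\xi$.

### 4.2 Novel Formulations

We call a quantity that is required to be nonanticipative, in addition to $u,v,w$, a *link*.

#### 4.2.1 Cost Band Links (Band)

Let $k\ge1$ and $\beta_i=c^1\kappa^{i/k}$. Category $s$ belongs to band $i\in\{1,\dots,k\}$ if $\beta_{i-1}\le c^s<\beta_i$, and category $S$ belongs to band $k$. Band adds to Free the links

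$$\ell^i(t)=\sum_{s\text{ in band }i}c^s\delta^s(t),\qquad i=1,\dots,k.\tag{3}$$

Its value is $M_k(\xi)$. For $k=1$ the only link is $c^{SU}(t)$.

#### 4.2.2 Startup Type Links (Type)

Type adds to Free the $S-2$ links $\delta^1(t),\dots,\delta^{S-2}(t)$. Its value is $M_{\rm type}(\xi)$.

#### 4.2.3 Arbitrary Links

A *system of $k$ links* is a family $\phi=(\phi_t)$, where $\phi_t$ is any function from the first $t$ periods of a schedule to $\mathbb R^k$. It may depend on the generator and on $T$, but not on the tree.

For each scenario, choose a probability distribution $\mu_\omega$ on schedules with mean $\xi_\omega$, such that $\mathbb E_{\mu_\omega}\phi_t$ is nonanticipative. Let $F_\phi(\xi)$ be the least expected cost of such a choice. This is the tightest relaxation that convexifies the generator one scenario at a time and links only $u,v,w$ and $\phi$.

A convex combination of policies supplies such distributions. In turn, such distributions supply solutions of (2), by matching each startup that is not cold to the preceding shutdown. Hence, if $M$ is one of the three values above and $\phi$ is the corresponding system of links,

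$$M(\xi)\le F_\phi(\xi)\le F(\xi).\tag{4}$$

## 5 Tightness Hierarchy

We prove upper bounds for the explicit formulations and lower bounds for arbitrary links.

**Theorem 1.** *For every generator, scenario tree and commitment $\xi$:*

*(a) $F(\xi)\le\frac12\big(1+\sqrt{2\kappa-1}\big)M_0(\xi)$. If $S=3$, then $F(\xi)\le\frac12(1+\sqrt\kappa)M_0(\xi)$.*

*(b) $F(\xi)\le\big(1+\frac{\ln\kappa}{k}\big)M_k(\xi)$ for every $k\ge1$.*

*(c) $F(\xi)=M_{\rm type}(\xi)$.*

The proof uses two lemmas. A *request* of type $(t,s)$ has a size and the window

$$I=\{a\in\mathbb Z:\ DT\le t-a<\overline T^s\}.$$

It asks for a startup in period $t$ of category $s$ or hotter. We list requests by increasing $t$, and then by increasing $s$, so the right ends of the windows do not decrease.

Let $b(a)\ge0$ be a supply, equal to zero outside $\mathcal T$. An *assignment* gives each request at most its size, drawn from periods in its window, without exceeding the supply. It is *oldest-first* if, for every request $q$ and every $a$ in its window, the following holds:

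> If $q$ is not served in full, or draws on a period later than $a$, then the requests up to and including $q$ use up $b(a)$.

Processing the list in order, and always drawing on the earliest period available, produces such an assignment. This procedure does not look ahead. The next lemma is a fractional version of Glover's rule [10].

**Lemma 1.** *An oldest-first assignment maximizes the total amount served. If it does not serve every request in full, then for some interval $J$ the requests with windows inside $J$ have total size greater than $\sum_{a\in J}b(a)$.*

*Proof.* Let $q$ be the last request that is not served in full. Let $J$ be the largest interval that ends where the window of $q$ ends and whose supply is used up by the requests up to $q$. Then $J$ contains the window of $q$.

If $J$ is bounded below, let $e$ be the period just before $J$. Its supply is not used up by these requests. So any of them whose window contains $e$ is served in full and draws nothing from $J$. Every other request up to $q$ has its window inside $J$ or to the left of $e$.

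Whether or not $J$ is bounded, its whole supply therefore goes to the requests up to $q$ with windows inside $J$. Their unserved amount is their total size minus that supply. Any other request with an unserved amount has its window to the left of $e$, and we repeat the argument with the last such request. This produces disjoint intervals whose deficits add up to the total unserved amount. Every assignment leaves at least this much unserved. □

**Lemma 2.** *Let $\xi$ be a commitment, and let $d^s_\omega(t)\ge0$ be nonanticipative with $\sum_s d^s_\omega(t)=v_\omega(t)$. Suppose that in each scenario the requests of type $(t,s)$ and size $d^s_\omega(t)$, for $s<S$, can all be served from the supply $w_\omega$. Then*

$$F(\xi)\le\sum_\omega p_\omega\sum_{t,s}c^s d^s_\omega(t).$$

*Proof.* In each scenario, add the requests with $s=S$ and run the oldest-first procedure. No bounded interval is overloaded, since it contains no window with $s=S$. No interval that is unbounded below is overloaded, by (1c). By Lemma 1 all requests are served. Let $\hat x_\omega(a,t)$ be the amount drawn from period $a$ in period $t$. It depends only on data up to period $t$, so it is nonanticipative.

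Draw independent uniform numbers $U_1,\dots,U_T\in(0,1)$, shared by all scenarios. In each scenario, operate the generator by the following two rules, where $0/0=0$.

- If it has been offline since period $a$, start it in period $t$ when
$$U_t<\frac{\hat x(a,t)}{w(a)-\sum_{i<t}\hat x(a,i)}.$$
- If it is online in period $t-1$ and has met its minimum up time, shut it down in period $t$ when
$$U_t<\frac{w(t)}{u(t-1)-\sum_{i=t-UT+1}^{t-1}v(i)}.$$

The first ratio is at most 1 because the supply is respected. The second is at most 1 by (1a) and (1b). By induction on $t$, each denominator is the probability of the state to which its rule applies. Hence a shutdown in $t$ has probability $w(t)$, and a startup in $t$ following a shutdown in $a$ has probability $\hat x(a,t)$.

Each draw of $U$ gives a policy, and the mean of these policies is $\xi$. A startup serving a request of type $(t,s)$ costs at most $c^s$. □

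Taking $d^S=v$ recovers the convex hull result of [11].

*Proof of Theorem 1.* Scale the costs so that $c^1=1$. In each part, fix an optimal solution of the formulation concerned.

**(a)** Fix a threshold $\theta\in[1,\kappa]$, and let $s$ be the coldest category with $c^s\le\theta$. If $s=S$, put $d^S=v$. Otherwise, issue in each period one request of type $(t,s)$ and size $v(t)$, and run the oldest-first procedure. Let $d^s(t)$ be the amount served and $d^S(t)$ the rest. All other $d^r(t)$ are zero.

These amounts are nonanticipative. By Lemma 1, in each scenario the total served is at least $\sum_t\sum_{r\le s}\delta^r(t)$. In both cases Lemma 2 gives

$$F(\xi)\le\sum_\omega p_\omega\sum_{t,r}f_\theta(c^r)\,\delta^r_\omega(t),\qquad f_\theta(y)=\begin{cases}\theta&y\le\theta,\\ \kappa&y>\theta.\end{cases}$$

It suffices to find a random $\theta$ with $\mathbb E f_\theta(c^r)\le Rc^r$ for all $r$, where $R$ is the claimed factor.

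For $R=\frac12(1+\sqrt{2\kappa-1})$, take $\theta$ uniform on $[1,2R-1]\subseteq[1,\kappa]$. Since $2R(R-1)=\kappa-1$, for $y\ge1$ we have

$$\mathbb E f_\theta(y)\le\mathbb E\theta+(\kappa-1)\Pr[\theta<y]\le R+\frac{(\kappa-1)(y-1)}{2(R-1)}=Ry.$$

For $S=3$ and $R=\frac12(1+\sqrt\kappa)$, write $y=c^2$. If $y\le R$, take $\theta=y$. Otherwise take $\theta=y$ with probability $(R-1)/(y-1)$, and $\theta=1$ with the remaining probability. Then $\mathbb Ef_\theta(1)=R$, $\mathbb Ef_\theta(\kappa)=\kappa$, and

$$\mathbb Ef_\theta(y)=Ry-\frac{R(y-\sqrt\kappa)^2}{y-1}\le Ry.$$

**(b)** Fix a period $t$ and a class of $\sim_t$. For $y\ge0$ let

$$\tau_\omega(y)=\sum_{s:\,c^s>y}\delta^s_\omega(t),$$

and let $\hat\tau(y)$ be the maximum of $\tau_\omega(y)$ over the class. The function $\hat\tau$ is non-increasing, equals $v(t)$ for $y<1$, vanishes for $y\ge\kappa$, and jumps only at the values $c^s$. Let $d^s(t)$ be the size of its jump at $c^s$.

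Since $\hat\tau\ge\tau_\omega$, the vector $d(t)$ arises from $\delta_\omega(t)$ by moving mass to equal or colder categories. So the matching $x_\omega$ serves all the requests $d^s(t)$ with $s<S$, and Lemma 2 applies.

The value $\ell^i(t)$ is common to the class. Band $i$ contributes at most $\ell^i(t)/\max\{y,\beta_{i-1}\}$ to $\tau_\omega(y)$ when $y<\beta_i$, and nothing otherwise. Therefore

$$\sum_s c^sd^s(t)=\int_0^\kappa\hat\tau(y)\,dy\le\sum_{i=1}^k\ell^i(t)\Big(1+\ln\frac{\beta_i}{\beta_{i-1}}\Big)=\Big(1+\frac{\ln\kappa}{k}\Big)c^{SU}(t).$$

Summing over periods and scenarios proves (b).

**(c)** In each period, issue a request of type $(t,s)$ and size $\delta^s(t)$ for every $s\le S-2$. Issue the remainder of $v(t)$ as a request of type $(t,S-1)$. All these sizes are nonanticipative.

Run the oldest-first procedure. For $s<S$, let $d^s(t)$ be the amount served in period $t$ from shutdowns that are then in category $s$. Let $d^S(t)$ be the amount left unserved. We claim that in each scenario

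$$\sum_t\sum_{r\le s}d^r(t)\ \ge\ \sum_t\sum_{r\le s}\delta^r(t)\qquad\forall s<S.\tag{5}$$

For $s=S-1$ this follows from Lemma 1, since $x_\omega$ is an assignment that serves the amount on the right.

Now let $s\le S-2$, and call a request of type $(t,r)$ *low* if $r\le s$. The total size $D$ of the low requests is the right side of (5). Let $\iota(a)$ be the amount that the other requests draw from $a$ while $a$ is in category $s$ or hotter.

Our assignment, restricted to the low requests, is oldest-first for the supply $w-\iota$. Indeed, suppose $a$ lies in the window of a low request $q$ and is used up by the requests up to $q$. Shutdowns only get colder, so everything the other requests have drawn from $a$ is counted in $\iota(a)$. Thus the low requests up to $q$ use up $w(a)-\iota(a)$.

The matching $x_\omega$ serves all of $D$ from $w$, so at least $D-\sum_a\iota(a)$ can be served from $w-\iota$. By Lemma 1, our low requests receive at least this much. Adding the amount $\sum_a\iota(a)$, which is also served in category $s$ or hotter, proves (5).

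Since the costs increase, (5) gives $\sum_{t,s}c^sd^s(t)\le\sum_{t,s}c^s\delta^s(t)$. Lemma 2 and (4) complete the proof. □

Random thresholds as in (a), and examples like the one in Section 2, are familiar from online scheduling [4]. The logarithmic integral in (b) resembles the analysis of one-way trading [8].

For the lower bounds, fix a generator and a horizon. Let $\operatorname{gap}(\phi)$ be the supremum of $F(\xi)/F_\phi(\xi)$ over all trees and all commitments with $v\ne0$.

**Theorem 2.** *There are absolute constants $\kappa_0$ and $K$ such that the following hold for all $UT$, $DT$ and $\kappa>1$. In (a)–(c) the generator has these parameters.*

*(a) There are a generator with $S=3$ and a horizon for which the empty system of links has gap greater than $\frac12\sqrt\kappa+\frac14$.*

*(b) For each $k\ge1$ there are a generator and a horizon for which every system of $k$ links has*

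$$\operatorname{gap}(\phi)\ge1+\tfrac1{16}\big(1-\kappa^{-1/(4k+6)}\big).$$

*(c) If $\kappa\ge\kappa_0$, there are a generator and a horizon for which every system of $k\ge1$ links has*

$$\operatorname{gap}(\phi)\ge\frac{\ln\kappa-4\ln\ln\kappa-K}{k}.$$

*(d) Take any generator with $S\ge3$ and $\overline T^s-\underline T^s\ge S$ for all $s<S$, and let $T\ge TC+S-1$. Then every system of at most $S-3$ links has gap greater than 1.*

The proof is given in Section 6. Let $\Gamma_k(\kappa)$ be the supremum, over generators with ratio $\kappa$ and over horizons, of the infimum of $\operatorname{gap}(\phi)$ over systems of $k$ links.

**Corollary 1.** *We have $\Gamma_0(\kappa)=\Theta(\sqrt\kappa)$. There is an absolute constant $\gamma>0$ such that, for all $k\ge1$ and $\kappa>1$,*

$$1+\gamma\,\frac{\ln\kappa}{k}\le\Gamma_k(\kappa)\le1+\frac{\ln\kappa}{k}.$$

*For fixed $k\ge1$, the ratio $k\,\Gamma_k(\kappa)/\ln\kappa$ tends to 1 as $\kappa\to\infty$.*

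*Proof.* Everything except the existence of $\gamma$ is immediate from (4) and the two theorems. Choose $L\ge4$ so large that, whenever $\ln\kappa\ge L$, Theorem 2(c) applies and gives at least $(\ln\kappa)/(2k)$.

If $\ln\kappa\ge Lk$, this is at least $1+(\ln\kappa)/(4k)$. Otherwise $\eta=(\ln\kappa)/(4k+6)$ lies between $(\ln\kappa)/(10k)$ and $L$. Theorem 2(b) then suffices, because $1-e^{-\eta}\ge\eta/(1+L)$. □

**Table 1: Number of Links and Worst-Case Factor**

| Formulation | Links per period | Factor achieved | Limit for arbitrary links |
|---|---|---|---|
| Free | 0 | $\frac12(1+\sqrt{2\kappa-1})$ | at least $\frac12\sqrt\kappa+\frac14$ |
| Band | $k$ | $1+(\ln\kappa)/k$ | at least $1+\gamma(\ln\kappa)/k$ |
| Type | $S-2$ | 1 | $S-2$ links needed in Theorem 2(d) |

## 6 Worst-Case Instances

### 6.1 Cohort Instances

Our trees branch only once. All scenarios are indistinguishable up to and including a period $t_0$, and pairwise distinguishable afterwards. Fix distinct periods $a_1,\dots,a_n\le t_0-DT$. *Cohort* $i$ is a mass $m_i\ge0$ that shuts down in period $a_i$. We write $|m|=\sum_i m_i$, and suppose for now that $|m|=1$.

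A *plan* consists of numbers $x(i,t)\ge0$ for $t\ge t_0$, with $\sum_t x(i,t)\le m_i$. It defines a distribution on schedules. With probability $x(i,t)$, the generator shuts down in $a_i$, restarts in $t$ and stays online. The rest of cohort $i$ stays offline.

The *opening* of a plan is the vector $\pi$ with $\pi_i=x(i,t_0)$. The expected value of $\phi_{t_0}$ is a term depending only on $m$, plus $\Psi\pi$. Here column $\Psi_i\in\mathbb R^k$ is the change in $\phi_{t_0}$ caused by restarting cohort $i$ in period $t_0$.

A *cohort instance* has one plan per scenario, such that all openings share the values $|\pi|$ and $\Psi\pi$. The means of the plans form a commitment $\xi$. The links are nonanticipative before $t_0$ because the distributions agree there, and at $t_0$ by assumption. So $F_\phi(\xi)\le B$, where $B$ is the expected cost of the plans.

Let $G$ be the least expected cost of plans that have the same $m$, the same startup totals $v_\omega(t)$, and one common opening. Consider a convex combination of policies with mean $\xi$. Every policy with positive weight shuts down only in the periods $a_i$ and starts only from $t_0$ on. The combination therefore defines plans with these totals and a common opening, so $F(\xi)\ge G$. Consequently,

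$$\operatorname{gap}(\phi)\ge G/B.$$

Both $G$ and $B$ scale with the masses, so we drop the condition $|m|=1$.

### 6.2 Ladder Generators

Given $n\ge2$ and $1=c^1<\dots<c^n<c^{n+1}=\kappa$, the *ladder generator* has $S=n+1$, and category $i\le n$ lasts $2^{n-i}$ periods. Thus $TC-\underline T^i=2^{n-i+1}-1$. Put

$$t_0=TC,\qquad a_i=t_0-\underline T^i,\qquad t_j=t_0+2^{n-j}-1\quad(1\le j<n),\qquad T=t_1.$$

In period $t_0$, cohort $i$ is in category $i$. In period $t_j$, the cohorts $i\le j$ are still in their categories, and the cohorts $i>j$ are cold.

Let $h_i=\kappa-c^i$ be the saving of category $i$ over a cold start. There are $n$ scenarios $j=0,\dots,n-1$, with probabilities defined by

$$p_0+\dots+p_{i-1}=h_n/h_i,\qquad i=1,\dots,n.\tag{6}$$

Then $p_0=h_n/h_1$, and for $j\ge1$,

$$p_j=\frac{h_n(c^{j+1}-c^j)}{h_jh_{j+1}},\qquad p_jh_{j+1}\ge p_0\,(c^{j+1}-c^j).\tag{7}$$

Take vectors $0\le\pi^j\le m$ that share the values $|\pi^j|$ and $\Psi\pi^j$. Scenario $j$ opens with $\pi^j$. If $j\ge1$, it then starts what remains of cohorts $1,\dots,j$ in period $t_j$. Its cost is

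$$B_j=\sum_{i\le j}c^im_i+\sum_{i>j}c^i\pi^j_i\ \le\ \sum_i c^im_i.$$

**Lemma 3.** *For any vector $\pi^*$ with $|\pi^*|=|\pi^0|$,*

$$G-B\ge\sum_{j=0}^{n-1}p_j\sum_{i>j}h_i(\pi^j_i-\pi^*_i).$$

*Proof.* The cost of a plan is $\kappa$ times the mass started, minus the savings. In scenario $j$, a plan with opening $\pi$ saves at most $\sum_{i\le j}h_im_i+\sum_{i>j}h_i\pi_i$. Our plan saves exactly this amount with $\pi=\pi^j$.

So plans with common opening $\pi$ cost at least $B+\sum_jp_j\sum_{i>j}h_i(\pi^j_i-\pi_i)$. By (6), $\sum_jp_j\sum_{i>j}h_i\pi_i=h_n|\pi|$, so $\pi$ may be replaced by $\pi^*$. □

*Proof of Theorem 2(a).* Take $n=2$, $c^2=\sqrt\kappa$ and $m=(1,1)$. Let $\pi^0=\pi^*=(1,0)$ and $\pi^1=(0,1)$. Then $p_1=1/(\sqrt\kappa+1)$ and $B=1+p_1\sqrt\kappa$. Lemma 3 gives $G\ge1+p_1\kappa$, so

$$\frac GB\ge\frac{\kappa+\sqrt\kappa+1}{2\sqrt\kappa+1}>\frac{\sqrt\kappa}{2}+\frac14.\qquad\square$$

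*Proof of Theorem 2(b).* Take $n=2k+4$, $\rho=\kappa^{1/(4k+6)}$ and $c^i=\rho^{i-1}$ for $i\le n$. Then $c^n=\sqrt\kappa$ and $p_0\ge\frac12$. Let $\pi^*_i=1/c^i$ and $m=2\pi^*$, so that $B\le2n$.

Let $z$ be a vertex of the polytope

$$\Big\{z\in\mathbb R^n:\ -\pi^*\le z\le\pi^*,\ \ \sum_i z_i=0,\ \ \Psi z=0\Big\}.$$

There are $k+1$ equations, so $|z_i|=1/c^i$ for at least $n-k-2=n/2$ indices $i\ge2$. Put $Z_j=\sum_{i>j}h_iz_i$. Let $\pi^j=\pi^*+z$ if $Z_j\ge0$, and $\pi^j=\pi^*-z$ otherwise. Lemma 3 gives $G-B\ge\sum_jp_j|Z_j|$.

By (7), $p_1\le\dots\le p_{n-1}$. Since $h_iz_i=Z_{i-1}-Z_i$, for $2\le i\le n$ we have

$$p_{i-1}h_i|z_i|\le p_{i-1}|Z_{i-1}|+p_i|Z_i|,$$

where the last term is absent for $i=n$. Summing and using (7),

$$G-B\ge\frac12\sum_{i\ge2}p_0(c^i-c^{i-1})|z_i|\ge\frac n8\,(1-\rho^{-1}).$$

Dividing by $B\le2n$ proves the claim. □

*Proof of Theorem 2(c).* Let $\Lambda=\ln\kappa$ be large. Put $c^2=\Lambda$ and $c^{i+1}=(1+1/\Lambda)c^i$ for $2\le i<n$, where $n$ is as large as possible subject to $c^n\le\kappa/\Lambda^3$. Then

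$$\Lambda(\Lambda-4\ln\Lambda)\le n-1\le1+2\Lambda^2,\qquad 1-p_0\le c^n/\kappa\le\Lambda^{-3}.$$

For $i\ge2$ let $g_i=(\Psi_i-\Psi_1)/c^i$. Among these vectors, choose a basis $(g_b)_{b\in\mathcal B}$ of their span with the largest absolute determinant. This is the classical Auerbach, or barycentric spanner, construction [1]. Then $|\mathcal B|\le k$, and Cramer's rule gives

$$g_i=\sum_{b\in\mathcal B}\alpha_{ib}\,g_b\quad\text{with}\quad|\alpha_{ib}|\le1.$$

With $e_i$ the unit vectors, define

$$\pi^0=\epsilon_0e_1+\sum_{b\in\mathcal B}\frac{e_b}{c^b},\qquad \pi^j=\epsilon_je_1+\frac{e_{j+1}}{c^{j+1}}+\sum_{b\in\mathcal B}(1-\alpha_{j+1,b})\frac{e_b}{c^b}\quad(j\ge1).$$

Here $\epsilon_j$ is chosen so that $|\pi^j|=\sigma:=3k/\Lambda$. The other coordinates sum to at most $(2k+1)/\Lambda$, so $\epsilon_j\ge0$. For every $j$,

$$\Psi\pi^j=\sigma\Psi_1+\sum_{i\ge2}c^i\pi^j_i\,g_i=\sigma\Psi_1+\sum_{b\in\mathcal B}g_b.$$

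With $m_1=\sigma$ and $m_i=3/c^i$ for $i\ge2$, we have $0\le\pi^j\le m$. This is therefore a cohort instance. Since $B_0\le k+\sigma$, its cost satisfies

$$B\le k+\sigma+\Lambda^{-3}(\sigma+3n)\le k\big(1+O(1/\Lambda)\big),$$

with an absolute implied constant.

Apply Lemma 3 with $\pi^*=\sigma e_1$. The term $j=0$ equals $p_0(\sigma-B_0)$, which is at least $-B$. Each term with $j\ge1$ is at least $p_jh_{j+1}/c^{j+1}$. By (7),

$$G\ge p_0\sum_{j=1}^{n-1}\Big(1-\frac{c^j}{c^{j+1}}\Big)\ge(1-\Lambda^{-3})\,\frac{n-1}{\Lambda+1}\ge\Lambda-4\ln\Lambda-O(1).$$

Dividing by the bound on $B$ proves the claim. □

### 6.3 Instances for Exactness

*Proof of Theorem 2(d).* Put $n=S-1$, $t_0=TC$ and $t_s=t_0+S-s$. Let cohort $s\le n$ shut down in period $a_s=t_s-\overline T^s+1$. By the assumption on the lengths of the categories, it is in category $s$ from $t_0$ through $t_s$, and colder afterwards.

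There are at most $n-2$ links, so some $z\ne0$ satisfies $\sum_i z_i=0$ and $\Psi z=0$. Let $\pi^+$ and $\pi^-$ be its positive and negative parts, and let $m=\pi^++\pi^-$. Write $\tau_s(\pi)=\sum_{i>s}\pi_i$ for $1\le s<n$. Replacing $z$ by $-z$ if necessary, we may assume that

$$H:=\sum_{s<n}(c^{s+1}-c^s)\max\{0,\ \tau_s(\pi^-)-\tau_s(\pi^+)\}>0.$$

There are three scenarios. Scenario $0$ opens with $\pi^+$ and starts nothing else. Scenario $\pm$ opens with $\pi^\pm$ and starts the rest of each cohort $s$ in period $t_s$, at a total cost of $\sum_s c^sm_s$. Let $\Delta=\min_{s<S}(c^{s+1}-c^s)$, and choose positive probabilities with $p_\pm\Delta\ge p_0c^S$.

Consider plans with the same totals and a common opening $\pi$. Let $\epsilon\ge0$ be the least number such that

$$\tau_s(\pi)\ge\tau_s(\pi^\pm)-\epsilon\quad\text{for all }s\text{ and both signs.}$$

In scenario $\pm$ all mass is started, and cohort $s$ costs at least $c^s$ per unit. From period $t_s$ on, the mass started is $\sum_{i\le s}(m_i-\pi^\pm_i)$. The cohorts $i\le s$ can supply at most $\sum_{i\le s}(m_i-\pi_i)$ of it. So at least $\tau_s(\pi^\pm)-\tau_s(\pi)$ comes from cohorts $i>s$, which have left their categories. Hence the extra cost over our plans is nonnegative in both scenarios $\pm$, and at least $\Delta\epsilon$ in one of them.

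In scenario $0$ the extra cost is

$$\sum_{s<n}(c^{s+1}-c^s)\big(\tau_s(\pi)-\tau_s(\pi^+)\big)\ge H-c^S\epsilon.$$

It follows that $G-B\ge p_0H>0$. □

### 6.4 Fleets of Generators

The lower bounds are also duality gaps of actual UC instances, even when every scenario subproblem is solved exactly.

**Proposition 1.** *Let $UT=T$, and let a cohort instance satisfy $G>RB$ for some $R\ge1$. Then there is a stochastic UC instance, consisting of copies of the generator, whose optimal value exceeds $R$ times every Lagrangian bound obtained by dualizing the nonanticipativity of $u,v,w$ and $\phi$ for each generator.*

*Proof.* Scale the instance by a large factor that makes $|\pi|$ an integer. Round the masses $m_i$ up and the startup totals after $t_0$ down, shrinking the plans after $t_0$ accordingly. Then $B$ does not increase. The value $G$ of a linear program is Lipschitz in its feasible right-hand sides, so $G$ changes by an amount bounded independently of the scale. Thus $G>RB$ still holds.

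Take $N=|m|$ generators. Each produces exactly one unit when online and has only startup costs. Require the total output in scenario $\omega$ and period $t$ to equal

$$N-\sum_{i:\,a_i\le t}m_i+\sum_{t'\le t}v_\omega(t').$$

This demand is zero in period $t_0-1$, and a generator that restarts must stay online. So there is no startup before $t_0$ and no shutdown from $t_0$ on, and the demand determines all startup and shutdown totals. Every feasible solution defines plans with a common opening, so the optimal value is at least $G$.

Transportation polytopes with integer data are integral. Each of our plans is therefore a convex combination of integer plans with the same totals. Draw one of these, and distribute its $N$ schedules among the generators uniformly at random. This is a random feasible solution of the scenario subproblem, in which every generator follows the normalized plan. The dualized equations hold in expectation and the expected cost is $B$. Hence every Lagrangian bound is at most $B$. □

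## 7 Discussion

The upper bounds carry over to a full UC model whose other costs are nonnegative and whose other constraints involve a generator's binary variables only through $u,v,w$. Applying Theorem 1 to each generator compares the linear programming bound with the one obtained from a perfect formulation of each generator's startup cost on the whole tree. It does not bound the gap caused by ramping or by system constraints.

For hot, warm and cold starts, Theorem 1(c) gives a simple rule: make the hot-start indicator nonanticipative along with $u,v,w$. This removes a gap whose worst case lies between $\frac12\sqrt\kappa+\frac14$ and $\frac12\sqrt\kappa+\frac12$. The test sets of [12] have $S\le2$, where no link is needed. With many categories, Corollary 1 shows that the cost variable $c^{SU}(t)$ is an asymptotically optimal single link as $\kappa\to\infty$.

These are worst-case results, and we report no computations. The examples need commitment decisions after the tree branches, and the ladder generators have a horizon that is exponential in $S$. The constants are also not tuned for moderate $\kappa$. For $\kappa\le30$, the factor in Theorem 1(a), which Band inherits, is smaller than $1+\ln\kappa$. We leave open the leading constant of $\Gamma_0(\kappa)/\sqrt\kappa$, which our bounds place between $1/2$ and $1/\sqrt2$.

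## 8 Conclusions

For positive, increasing startup costs, we have determined the worst-case tradeoff between the number of links per period and the tightness of a scenario-wise formulation. The factor is $\Theta(\sqrt\kappa)$ with no links and $1+\Theta((\ln\kappa)/k)$ with $k\ge1$ links. Linear functions of the matching variables attain both orders, and no functions of the generator's history chosen independently of the tree improve on them. Exactness takes at most $S-2$ links, and exactly that many when the categories and the horizon are long enough.
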